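# Classification under Class-Prior Shift after the Data Are Discarded: Tight Memory Bounds for Prior-invariant Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier must often be adapted to new class-priors after its training data have been deleted. We determine how much has to be remembered in order to stay within $\varepsilon$ of the best classifier in a given class for every test prior. Up to logarithmic factors, the number of classifiers to be stored is $\varepsilon^{-1/2}$ for two or three classes and $\varepsilon^{-(K-2)/(K-1)}$ for $K\ge4$ classes. If one classifier takes $d\ge\varepsilon^{-2}$ bits, a single density ratio model attains the optimal memory and the optimal sample size simultaneously, and the memory lower bound holds for summaries of any form. These results follow from a geometric characterization that applies to every family of priors and costs. It shows that the exponent never exceeds $1$, whereas known general constructions give $2$. For positive-unlabeled classification, the exponent is $1/2$, and it becomes $3/5$ when two positive subclasses shift separately.

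## 1 Introduction

Class-prior shift occurs when the class proportions change between training and testing while the class-conditional distributions stay fixed (Saerens et al., 2002). It is especially troublesome in positive-unlabeled (PU) classification, where even the training prior is not observed (Charoenphakdee and Sugiyama, 2019). Nakajima and Sugiyama (2021) drew attention to a further constraint: the training data may have to be deleted before the shift is seen. Their remedy is to keep a density ratio model, which does not depend on the test prior, and to choose its threshold later.

This leaves open how large such a prior-invariant model must be. A learner that kept its data could retrain for each prior and come within $\varepsilon$ of the best classifier in a class $\mathcal H$. For one prior, it suffices to store one classifier. However, when $\mathcal H$ is misspecified, the best classifiers for different priors need not be thresholds of a common score, and each may use information that the others ignore.

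Two existing approaches give upper bounds. One stores classifiers on the ROC convex hull and selects among them at the test time (Provost and Fawcett, 2001). The other combines classifiers by boosting, as in omniprediction (Gopalan et al., 2022, 2023). We show that both bounds are polynomially suboptimal as soon as there are three classes, and we find the optimal exponents. Table 1 gives the comparison.

**Table 1.** Exponent $\gamma$ such that $\varepsilon^{-\gamma+o(1)}$ stored classifiers suffice.

| What may change at the test time | ROC convex hull | Boosting | This paper |
|---|---|---|---|
| Priors of two classes, including PU | $1/2$ | $2$ | $1/2$, tight |
| Priors of three classes | $1$ | $2$ | $1/2$, tight |
| Priors of two positive subclasses and the negative class | $1$ | $2$ | $3/5$, tight |
| Priors of $K\ge4$ classes | $\frac{K-1}2$ | $2$ | $\frac{K-2}{K-1}$, tight |
| Priors and costs, $K$ classes and $A$ actions | $\frac{(A-1)K-1}2$ | $2$ | at most $1$ |

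The contributions are as follows. (i) We characterize the number of classifiers to be stored, for every family of priors and costs. (ii) We compute the exponents in Table 1. (iii) We learn a single density ratio model of that size, and prove a matching lower bound in bits for arbitrary summaries.

## 2 Preliminaries

This section fixes the setting and reviews the closest earlier work.

### 2.1 Problem formulation

Let $P=(P_1,\dots,P_K)$ be the class-conditional distributions of the input $X$, and let $[A]=\{1,\dots,A\}$ be a set of actions, where $K,A\ge2$. A *task* is a non-negative matrix $u$, with rows $u(a)\in\mathbb R^K$, such that $\|u\|:=\sum_y\max_a|u(a,y)|\le1$. The value of a possibly randomized classifier $g$ is
$$V_u(g)=\sum_{y=1}^K\mathbb E_{X\sim P_y}\big[u(g(X),y)\big].$$
Its excess risk against a finite class $\mathcal H$ of classifiers is $\mathcal E_u(g)=\max_{h\in\mathcal H}V_u(h)-V_u(g)$. Note that $|V_u(g)-V_{u'}(g)|\le\|u-u'\|$.

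A family $\mathcal U$ of possible test tasks is known in advance. Class-prior shift is the family $\mathcal U_K$ of tasks $u(a,y)=w_y1\{a=y\}$, where $w$ ranges over the probability simplex $\Delta_K$. We identify such a task with $w$. Its value is the test accuracy.

For $v\in\mathbb R_+^K$, let $\varphi_u(v)=\max_a\langle u(a),v\rangle$, and let $b_u(v)$ be the first maximizer. A *density ratio model* is a map $r$ from inputs to $\Delta_K$, and it solves the task $u$ by $b_u\circ r$. The true ratio $r^*\propto(p_1,\dots,p_K)$ of the densities is Bayes optimal for every task. For a finite-valued statistic $Z$ of $X$, the best value of a classifier based on $Z$ is
$$V_u^*(Z)=\sum_z\varphi_u\big(P_1(Z=z),\dots,P_K(Z=z)\big).$$

**Definition 1 (Retention number).** $M(\varepsilon)$ is the least $M$ such that, for every $P$ and every finite $\mathcal H$, some $S\subseteq\mathcal H$ with $|S|\le M$ satisfies
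$$V_u^*\big((h(X))_{h\in S}\big)\ge\max_{h\in\mathcal H}V_u(h)-\varepsilon\qquad\text{for all }u\in\mathcal U.$$

Throughout, the target accuracy is $\varepsilon\in(0,1/2)$ and the failure probability is $\beta$. The notation $\widetilde{\mathcal O}$ hides factors polynomial in $K$, $A$, $\log(1/\varepsilon)$ and $\log(1/\beta)$.

### 2.2 PU classification

In PU classification, the training samples come from $P_+$ and $P_{\rm U}=\pi P_++(1-\pi)P_-$. For a test prior $\pi'$ and a cost $c'\in(0,1)$, the risk is
$$R_{\pi',c'}(g)=(1-c')\pi'P_+(g=-1)+c'(1-\pi')P_-(g=+1).$$
Eliminating $P_-$ gives
$$R_{\pi',c'}(g)=\text{const}-\alpha_+P_+(g=+1)-\alpha_{\rm U}P_{\rm U}(g=-1),\tag{1}$$
where $\alpha_{\rm U}=c'(1-\pi')/(1-\pi)$ and $\alpha_+=(1-c')\pi'+\pi\alpha_{\rm U}$. Up to scaling, this is a task in $\mathcal U_2$ for the pair $(P_+,P_{\rm U})$. Hence training needs neither prior, which is the invariance used by Nakajima and Sugiyama (2021).

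### 2.3 ROC convex hull

Under class-prior shift, the value of a classifier is linear in its vector of $K$ class-wise accuracies. Polytope approximation therefore provides $\mathcal O_K(\varepsilon^{-(K-1)/2})$ classifiers that contain an $\varepsilon$-optimal one for each prior (Bronshtein and Ivanov, 1975; see also Diakonikolas and Yannakakis, 2008). Accuracy vectors spread over a sphere show that selection cannot do better. Definition 1 also allows the stored classifiers to be combined.

### 2.4 Omniprediction

A model $r$ with $\mathcal E_u(b_u\circ r)\le\varepsilon$ for all $u$ is an omnipredictor (Gopalan et al., 2022). Boosting builds one from $\mathcal O_K(\varepsilon^{-2})$ members of $\mathcal H$ (Gopalan et al., 2023; Kim and Perdomo, 2023). Sample complexity has been studied for binary labels (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025; Noarov and Roth, 2026) and for multi-class labels (Hu et al., 2026; Rivkin et al., 2026). Bateni et al. (2026) study how many linear scores an omnipredictor needs. To our knowledge, the retention number and the corresponding memory have not been determined.

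## 3 Memory of prior-invariant models

This section states the main results. Their proofs are collected in Appendix A.

### 3.1 Number of stored classifiers

A *split* is a tuple $\sigma=(v^1,\dots,v^K)$ of vectors in $\mathbb R_+^K$ with $\sum_j\|v^j\|_1\le1$. It describes a region of the input space cut into at most $K$ parts. Its *gain* for a task is
$$J_u(\sigma)=\sum_j\varphi_u(v^j)-\varphi_u\Big(\sum_jv^j\Big)\in[0,1].$$

**Definition 2 (Isolation number).** Pairs $(u_i,\sigma_i)_{i=1}^m$ with $u_i\in\mathcal U$ are *$\delta$-isolated* if, for every $i$,
$$J_{u_i}(\sigma_i)\ge\delta,\qquad\sum_{j\ne i}J_{u_i}(\sigma_j)\le\delta/4.$$
$I(\varepsilon)$ is the largest $m\ge0$ for which an $m\varepsilon$-isolated family of size $m$ exists.

We can drop pairs and scale splits down. Thus a $\delta$-isolated family of size $s$ gives $I(\varepsilon)\ge\min(s,\lfloor\delta/\varepsilon\rfloor)$. Moreover,
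$$I(\varepsilon)\le1/\varepsilon,\qquad I(t\varepsilon)\ge\lfloor I(\varepsilon)/t\rfloor\quad(t\ge1).\tag{2}$$

An isolated family describes a simple obstruction: $m$ disjoint regions, each holding information that matters to one task. General classifiers can interact in far more complicated ways, because two of them may be useless separately and decisive together. The key proposition shows that these interactions cost only logarithmic factors when $K$ and $A$ are fixed.

**Proposition 1.** There is an integer $m=\mathcal O\big(K^4\log^3(AK/\varepsilon)\big)\,(I(\varepsilon)+1)$ with the following property. For any $P$, any $u_1,\dots,u_m\in\mathcal U$ and any finite-valued statistics $Z_1,\dots,Z_m$, some $i$ satisfies
$$V_{u_i}^*\big((Z_j)_{j\ne i}\big)\ge V_{u_i}^*(Z_i)-\varepsilon.$$

This leads to the characterization.

**Theorem 1.** For every family $\mathcal U$,
$$\lfloor I(\varepsilon)/8\rfloor\le M(\varepsilon)\le\mathcal O\big(AK^5\log^4(AK/\varepsilon)\big)\,(I(\varepsilon)+1).$$
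In particular, $M(\varepsilon)=\widetilde{\mathcal O}(1/\varepsilon)$ for arbitrary priors and costs.

### 3.2 Exponents for class-prior shift

Let $\gamma_2=1/2$, and let $\gamma_K=(K-2)/(K-1)$ for $K\ge3$.

**Theorem 2.** For the family $\mathcal U_K$, there is a constant $C_K$ such that
$$\Big\lfloor\frac{\varepsilon^{-\gamma_K}}{50K^2}\Big\rfloor\le I(\varepsilon)\le C_K\Big(\frac{\log(1/\varepsilon)}{\varepsilon}\Big)^{\gamma_K}.$$
Consequently, $M(\varepsilon)=\widetilde\Theta(\varepsilon^{-\gamma_K})$ for fixed $K$.

The exponent has a simple explanation. Information that separates two classes remains useful when the priors of all other classes decrease. This removes one dimension from the simplex, so for $K\ge3$ only about $\delta^{-(K-2)}$ priors can be $\delta$-isolated. Setting $\delta=m\varepsilon$ gives $\gamma_K$. In particular, three classes have the same exponent as two.

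### 3.3 Learning a density ratio model

Definition 1 allows an arbitrary table for combining the classifiers, and such a table could be too large to learn or store. Algorithm 1 avoids it.

Put $\varepsilon_0=\varepsilon/10$. Let $\mathcal N\subseteq\mathcal U$ be an $\varepsilon_0$-net with $\log|\mathcal N|=\mathcal O(AK\log(K/\varepsilon))$, and let $\bar u$ be a point of $\mathcal N$ nearest to $u$. We write $\widehat V$ for empirical values and $\Pi$ for the Euclidean projection onto $\Delta_K$. For a randomized $g$, $u(g(x))$ denotes the expected row.

**Algorithm 1.**

1. Divide the samples of each class into three folds.
2. On the first fold, find a maximizer $h_u\in\mathcal H$ of $\widehat V_u$ for each $u\in\mathcal N$.
3. On the second fold, apply Lemma 2 (Appendix A.2). This gives a small set $S\subseteq\mathcal N$ and classifiers $g_u$, built from $(h_s)_{s\in S}$, with $\widehat V_u(g_u)\ge\widehat V_u(h_u)-\varepsilon_0$ for all $u\in\mathcal N$.
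4. Start from $r\equiv(1/K,\dots,1/K)$. While some $u\in\mathcal N$ has $\widehat V_u(g_u)>\widehat V_u(b_u\circ r)+\varepsilon_0$ on the third fold, update
$$r(x)\leftarrow\Pi\Big(r(x)+\frac{\varepsilon_0}K\big[u(g_u(x))-u(b_u(r(x)))\big]\Big).$$
5. Store $r$ and delete the data. For a test task $u$, return $b_{\bar u}\circ r$.

**Theorem 3.** Let $|\mathcal H|\le2^d$. With $\widetilde{\mathcal O}\big((d+\varepsilon^{-2})/\varepsilon^2\big)$ samples per class, Algorithm 1 satisfies
$$\sup_{u\in\mathcal U}\mathcal E_u(b_{\bar u}\circ r)\le\varepsilon$$
with probability at least $1-\beta$. The model $r$ uses $\widetilde{\mathcal O}(I(\varepsilon)+1)$ members of $\mathcal H$ and is stored in $\widetilde{\mathcal O}\big((I(\varepsilon)+1)(d+\varepsilon^{-2})\big)$ bits.

### 3.4 Lower bound for arbitrary summaries

A learner could store something other than classifiers, such as a neural network, a coreset or synthetic data. The next theorem covers all such choices.

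**Theorem 4.** For every family $\mathcal U$ and every $d\ge12\log_2(K/\varepsilon)$, there is a class $\mathcal H$ with $|\mathcal H|\le2^d$ for which the following holds. A learner, which may know $P$ exactly, outputs $B$ bits. An adapter receives these bits, the task $u$, and at most $d/(8\log_2K)$ fresh independent examples, labeled or unlabeled, whose class proportions do not depend on $P$. It outputs an arbitrary classifier $g$. The two may share randomness. If $\Pr(\mathcal E_u(g)\le\varepsilon)\ge2/3$ for each $P$ and each $u\in\mathcal U$, then
$$B\ge d\,I(8\varepsilon)/4.$$

Thus, for fixed $K$, small $\varepsilon$ and $d\ge\varepsilon^{-2}$, the memory needed for class-prior shift is
$$\widetilde\Theta\big(d\,\varepsilon^{-\gamma_K}\big)\text{ bits}.$$
Algorithm 1 attains it with $\widetilde{\mathcal O}(d/\varepsilon^2)$ samples, and $\Omega(d/\varepsilon^2)$ samples are needed even for one known prior (Devroye et al., 1996).

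## 4 Discussions

We now return to PU classification and then describe the limits of the results.

### 4.1 PU classification with unknown class-priors

The priors are not identifiable without an assumption. We use an anchor condition and the ratio estimator of Blanchard et al. (2010) and Scott (2015).

**Corollary 1.** Fix known constants $\bar\pi<1$ and $\rho\in(0,1/2]$. Suppose that $\pi\le\bar\pi$, that $|\mathcal H|\le2^d$, and that some $h_0\in\mathcal H$ has $P_-(h_0=+1)=0$ and $P_+(h_0=+1)\ge\rho$. From $\widetilde{\mathcal O}((d+\varepsilon^{-2})/\varepsilon^2)$ positive and unlabeled samples, one can compute a model of $\widetilde{\mathcal O}((d+\varepsilon^{-2})/\sqrt\varepsilon)$ bits without knowing $\pi$ or $\pi'$. Given $c'$ and $\mathcal O(\log(2/\beta)/\varepsilon^2)$ unlabeled test samples, thresholding the model gives a classifier $g$ with
$$R_{\pi',c'}(g)\le\min_{h\in\mathcal H}R_{\pi',c'}(h)+\mathcal O(\varepsilon)$$
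with probability at least $1-\beta$. For $\beta=1/3$, small $\varepsilon$ and $d\ge C\varepsilon^{-2}$ with $C$ large, every method with this guarantee needs $\Omega(d/\sqrt\varepsilon)$ bits in the worst case.

With $n$ training samples and $d\ll n\ll d^2$, the excess risk is $\widetilde{\mathcal O}(\sqrt{d/n})$, and the memory needed for this accuracy is $\widetilde\Theta(d^{3/4}n^{1/4})$. In this regime, the price of prior invariance is the factor $(n/d)^{1/4}$ in memory.

### 4.2 Shift within the positive class

Suppose that the positive class consists of two subclasses, $1$ and $2$, whose priors shift separately, and that class $3$ is negative. The tasks are $u(+1)=(w_1,w_2,0)$ and $u(-1)=(0,0,w_3)$ for $w\in\Delta_3$. As in Eq. (1), replacing negative data by unlabeled data gives tasks of the same form.

**Theorem 5.** For this family, both $I(\varepsilon)$ and $M(\varepsilon)$ equal $\varepsilon^{-3/5+o(1)}$ as $\varepsilon\to0$.

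The proof is a reduction, in both directions, to the minimal distance problem of incidence geometry. Let $\Delta_{\rm PL}(n)$ be the supremum of $\min_{i\ne j}\operatorname{dist}(p_i,L_j)$ over points $p_1,\dots,p_n\in[0,1]^2$ and lines $L_i\ni p_i$. The upper bound of Cohen et al. (2024, Corollary 1.2) and the construction of Pohoata (2026, Theorem 1.1) give
$$\Delta_{\rm PL}(n)=n^{-2/3+o(1)}.\tag{3}$$
Only Theorem 5 uses this result.

### 4.3 Limitations

Algorithm 1 is not computationally efficient. The bounds on the number of classifiers hold without any restriction on $d$, but the bounds in bits match only for $d\ge\varepsilon^{-2}$. Theorem 4 also limits the test sample, since an adapter with enough fresh labeled data could simply retrain.

## 5 Conclusions

We characterized how much a learner must remember to adapt to new priors and costs without its data. For class-prior shift, we obtained the exact exponent for every number of classes and showed that a density ratio model attains it. It remains open whether the additive $\varepsilon^{-2}$ term in Theorem 3 is necessary, and whether the same memory can be reached efficiently.

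## Appendix A Proofs

### A.1 Proof of Proposition 1

We first express any increase in value as a mixture of gains.

**Lemma 1.** If a finite-valued statistic $Z'$ determines $Z$, there is a measure $\nu$ on splits, of total mass $K$, such that $V_u^*(Z')-V_u^*(Z)=\int J_u\,d\nu$ for all $u$.

*Proof.* Fix a value $z$ with $q=(P_y(Z=z))_y\ne0$. The statistic $Z'$ divides $q$ into nonzero vectors $q^1,\dots,q^s$. The polytope $\{t\in\mathbb R_+^s:\sum_jt_jq^j=q\}$ is bounded, and each vertex has at most $K$ nonzero coordinates. Each vertex therefore defines a split $(t_jq^j/\|q\|_1)_j$, padded with zeros. Write the all-ones vector as a convex combination of vertices. By homogeneity of $\varphi_u$, the quantity $\sum_j\varphi_u(q^j)-\varphi_u(q)$ is $\|q\|_1$ times the corresponding average gain. The weights $\|q\|_1$ sum to $K$ over $z$. $\square$

Write $I=I(\varepsilon)$ and $J_i=J_{u_i}$, and set
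$$\delta=(I+1)\varepsilon,\qquad L=4G\ell,\qquad m=128KG^2\ell(I+1).$$
Here $G$ and $\ell$ are positive integers such that
$$(19/18)^{G-1}>8G/\varepsilon,\qquad e^\ell>2G\,(mA^{K+1}+1)^{K^2+1}.\tag{4}$$
Since $I\le1/\varepsilon$, we can take $G=\mathcal O(\log(1/\varepsilon))$ and $\ell=\mathcal O(K^3\log(AK/\varepsilon))$.

**Step 1: removing isolated tasks.** Call $i$ *heavy* in $C\subseteq[m]$ if $i\in C$ and some split $\sigma_i$ satisfies
$$J_i(\sigma_i)=\delta,\qquad\sum_{j\in C}\min(J_j(\sigma_i),\delta)\le L\delta.$$
We claim that the number $s$ of heavy indices is at most $16LI$.

Keep each heavy index independently with probability $p=1/(8L)$. Define the load of a kept index $j$ as $\sum_i\min(J_j(\sigma_i),\delta)$, summed over the other kept indices. The expected total load is at most $p^2sL\delta$. So in expectation at most $4p^2sL=ps/2$ kept indices have load above $\delta/4$. Delete them. In some outcome, at least $s/(16L)$ indices remain. No minimum in their loads equals $\delta$, so they form a $\delta$-isolated family. Such a family has at most $I$ members, by the choice of $\delta$. This proves the claim.

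Let $C_{G+1}=[m]$, and obtain $C_k$ from $C_{k+1}$ by deleting the indices that are heavy in $C_{k+1}$. Then $|C_1|\ge m-16LIG\ge m/2$. Scaling $\sigma$ by $\delta/\tau$ shows that
$$i\in C_k,\ \ \tau=J_i(\sigma)\ge\delta\quad\Longrightarrow\quad\sum_{j\in C_{k+1}}\min(J_j(\sigma),\tau)\ge L\tau.\tag{5}$$

**Step 2: constructing ordered groups.** Consider the sets $R=\{i:J_i(\sigma)>t\}$, over all splits $\sigma$ and all real $t$. We have
$$J_i(\sigma)=\max_{a_1,\dots,a_K}\min_a\sum_j\langle u_i(a_j)-u_i(a),v^j\rangle.$$
Thus $R$ is determined by which of $mA^{K+1}$ linear forms in $(\sigma,t)\in\mathbb R^{K^2+1}$ are positive. By Sauer's lemma, there are at most $(mA^{K+1}+1)^{K^2+1}$ such sets.

Color the indices independently and uniformly with $G$ colors, and let $B_k$ consist of the members of $C_k$ with color $k$. These groups are disjoint. A binomial variable $N$ with mean $\mu$ satisfies $\Pr(N>2\mu+\ell)\le e^{-\ell}$ and $\Pr(N<\mu/2-\ell)\le e^{-\ell}$, by Markov's inequality for $e^{\pm N}$. By Eq. (4), some coloring satisfies
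$$\frac{|C_k\cap R|}{2G}-\ell\le|B_k\cap R|\le\frac{2|C_k\cap R|}{G}+\ell\tag{6}$$
for all $k\in[G]$ and all $R$. Taking $R=[m]$ gives $|B_k|\ge m/(8G)$.

Write $J_B=\sum_{i\in B}J_i$. Fix $l<k$ and a split $\sigma$, and put
$$\tau=\max_{i\in C_l}J_i(\sigma),\qquad F=\sum_{i\in C_k}\min(J_i(\sigma),\tau).$$
Integrating Eq. (6) over $t\in[0,\tau]$ and using $C_l\subseteq C_k$ gives
$$J_{B_l}(\sigma)\le2F/G+\ell\tau,\qquad J_{B_k}(\sigma)\ge F/(2G)-\ell\tau.$$
Hence $J_{B_l}(\sigma)\le4J_{B_k}(\sigma)+5\ell\tau$. If $\tau\ge\delta$, then Eq. (5) and $C_{l+1}\subseteq C_k$ give $F\ge4G\ell\tau$, so $J_{B_k}(\sigma)\ge\ell\tau$. In either case,
$$J_{B_l}(\sigma)\le9J_{B_k}(\sigma)+5\ell\delta\qquad(l<k).\tag{7}$$

**Step 3: exponential growth.** Suppose that the proposition fails. For $S\subseteq[G]$, let $Z_S$ collect the statistics indexed by $\bigcup_{j\in S}B_j$, and define
$$T_k(S)=\sum_{i\in B_k}V_{u_i}^*(Z_S).$$
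This is nondecreasing in $S$. Put $\xi=\varepsilon m/(8G)$, so that $\xi\ge10K\ell\delta$. Our supposition gives
$$T_k(\{k\})\ge T_k(S)+\xi\qquad(k\notin S).\tag{8}$$
Lemma 1 and Eq. (7) give
$$T_l(S')-T_l(S)\le9\big(T_k(S')-T_k(S)\big)+\xi/2\qquad(l<k,\ S\subseteq S').\tag{9}$$

Let $x_k$ be the minimum of $T_k(S\cup\{k\})-T_k(S)$ over the sets $S$ that contain $[k-1]$ and omit $k$. Eq. (8) and monotonicity imply
$$x_k\ge\xi+T_k([k])-T_k(\{k\})=\xi+\sum_{l<k}\Big(T_k([l]\cup\{k\})-T_k([l-1]\cup\{k\})\Big).$$
In particular, $x_k\ge\xi$ for every $k$. The set $[l-1]\cup\{k\}$ is admissible in the definition of $x_l$. By Eq. (9), the $l$-th summand is therefore at least $(x_l-\xi/2)/9\ge x_l/18$. Induction gives $x_k\ge\xi(19/18)^{k-1}$. But $x_G\le m=8G\xi/\varepsilon$, which contradicts Eq. (4). $\square$

### A.2 Proof of Theorem 1

**Upper bound.** The next lemma turns Proposition 1 into combination rules that do not depend on the data. Its second part is a sampling argument in the style of Clarkson (1995).

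**Lemma 2.** Let $\mathcal N\subseteq\mathcal U$ be finite, and let $m$ be given by Proposition 1 at accuracy $\varepsilon_0$. There are fixed maps $F_{T,u}:[A]^{T\setminus\{u\}}\to\Delta_A$, indexed by $u\in T\subseteq\mathcal N$ with $|T|=m$, such that the following holds. For any $P$ and any classifiers $(h_u)_{u\in\mathcal N}$, there are a set $S\subseteq\mathcal N$ with $|S|\le2m(1+\log_2|\mathcal N|)$ and classifiers $g_u$ with
$$V_u(g_u)\ge V_u(h_u)-\varepsilon_0\qquad(u\in\mathcal N).$$
Each $g_u$ is either $h_u$ with $u\in S$, or $F_{T,u}\big((h_s)_{s\in T\setminus\{u\}}\big)$ with $T\setminus\{u\}\subseteq S$.

*Proof.* Fix $T$ and consider the following game. The first player chooses distributions $Q_1,\dots,Q_K$ on $[A]^T$. The second chooses $u\in T$ and $f:[A]^{T\setminus\{u\}}\to[A]$, and pays
$$\sum_y\mathbb E_{z\sim Q_y}\big[u(z_u,y)-u(f(z_{-u}),y)\big].$$
The payment is affine in $Q$. By Proposition 1, every $Q$ has a reply that costs at most $\varepsilon_0$. The minimax theorem gives one mixed strategy that costs at most $\varepsilon_0$ against all $Q$. Let $F_{T,u}$ be the conditional mixture of $f$ given $u$, defined arbitrarily if $u$ has probability zero. Then, for any $P$ and any classifiers, some $u\in T$ satisfies $V_u(F_{T,u})\ge V_u(h_u)-\varepsilon_0$.

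Say that $S$ *covers* $u$ if a classifier $g_u$ as in the statement exists. This property is preserved when $S$ grows. Among any $2m$ tasks, fewer than $m$ are not covered by the other $2m-1$, since $m$ such tasks would form a set $T$ contradicting the previous paragraph.

Let $\mathcal R$ be the set of currently uncovered tasks. If $|\mathcal R|<2m$, add all of them to $S$. Otherwise, draw $2m$ distinct members of $\mathcal R$ in random order. The last is covered by the others with probability above $1/2$. Hence some $2m-1$ members cover at least half of $\mathcal R$. Add them to $S$ and repeat. $\square$

Apply Lemma 2 with $\varepsilon_0=\varepsilon/3$, an $\varepsilon_0$-net $\mathcal N$ with $\log|\mathcal N|=\mathcal O(AK\log(K/\varepsilon))$, and maximizers $h_u$ of $V_u$. Passing from a task to its nearest net point and back costs $2\varepsilon_0$. Together with Eq. (2), this gives the upper bound.

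**Lower bound.** Let $m=I(8\varepsilon)$, which we may assume is positive, and let $\delta=8m\varepsilon$. Take a $\delta$-isolated family with splits $\sigma_i=(v^{i,1},\dots,v^{i,K})$, and put $q^i=\sum_jv^{i,j}$.

For an integer $D\ge1$, the input space consists of $K$ anchor points and $m$ blocks $\{i\}\times[K]^D$. For $\theta\in[D]^m$, define $P^\theta$ by
$$\big(P_y^\theta(i,\omega)\big)_y=\frac{K\,v^{i,\omega(\theta_i)}}{2mK^D}.$$
Place the remaining mass of class $y$, which is at least $1/2$, on the $y$-th anchor.

For $i\in[m]$ and $t\in[D]$, let $h_{i,t}$ play the best action for $u_i$ at each anchor, $b_{u_i}(q^j)$ on each block $j\ne i$, and $b_{u_i}(v^{i,\omega(t)})$ on block $i$. Let $\mathcal H$ consist of these classifiers. For any classifier $g$, define
$$\Gamma_{i,t}(g)=\mathbb E_\omega\big\langle u_i(g(i,\omega)),\,Kv^{i,\omega(t)}-q^i\big\rangle,$$
where $\omega$ is uniform.

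Compare $g$ with $h_{i,\theta_i}$ on task $u_i$. The classifier $g$ gains nothing at the anchors, and gains at most $J_{u_i}(\sigma_j)/(2m)$ on block $j\ne i$. On block $i$, its value is at most $(\varphi_{u_i}(q^i)+\Gamma_{i,\theta_i}(g))/(2m)$, whereas $h_{i,\theta_i}$ obtains at least $(\varphi_{u_i}(q^i)+\delta)/(2m)$. Thus $\mathcal E_{u_i}(g)\ge(3\delta/4-\Gamma_{i,\theta_i}(g))/(2m)$, and
$$\mathcal E_{u_i}(g)\le\varepsilon\quad\Longrightarrow\quad\Gamma_{i,\theta_i}(g)\ge\delta/2.\tag{10}$$

Take $D=1$. If $S$ omits $h_{i,1}$, every classifier based on $S$ is constant on block $i$ and has $\Gamma_{i,1}=0$. Hence all $m$ classifiers are needed. Eq. (2) completes the proof. $\square$

### A.3 Proof of Theorem 2

Let $\kappa=\max(1,K-2)$, so that $\gamma_K=\kappa/(\kappa+1)$.

**Upper bound.** Take a $\delta$-isolated family $(w^i,\sigma_i)_{i=1}^m$ and put $\eta=\delta/(8K)$. Round each coordinate of each prior up to $\bar w_y=\eta(1+\eta)^{n_y}$, where $n_y\in\{0,\dots,N\}$ and $N=\mathcal O(\eta^{-1}\log(1/\eta))$. Then $0\le\bar w_y-w_y\le\eta$. Consequently, $1\le\|\bar w\|_1\le2$ and $|J_{\bar w}-J_w|\le\eta$.

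Fix $i$, write $\sigma_i=(v^1,\dots,v^K)$ and $q=\sum_jv^j$, and let $a$ maximize $\bar w^i_aq_a$. Then
$$J_{\bar w^i}(\sigma_i)=\sum_j\max_y\big(\bar w_y^iv_y^j-\bar w_a^iv_a^j\big).$$
Thus some $y\ne a$ satisfies
$$\sum_j\big(\bar w_y^iv_y^j-\bar w_a^iv_a^j\big)_+\ge(\delta-\eta)/K.\tag{11}$$

Define the *type* of $i$ to consist of $(a,y)$, the difference $n_y-n_a$, and all differences $n_z-n_{z'}$ with $z,z'\notin\{a,y\}$. There are at most $K^2(2N+1)^\kappa$ types.

Within one type, let $k$ maximize $n_a-n_z$ for a fixed $z\notin\{a,y\}$. If $K=2$, choose any $k$. For every $i$ of this type, there is $c>0$ such that $\bar w^k=c\bar w^i$ on $\{a,y\}$ and $\bar w^k\le c\bar w^i$ elsewhere. Comparing norms gives $c\ge1/2$. The class $a$ remains a maximizer for the sum of $\sigma_i$ under $\bar w^k$. Therefore Eq. (11) gives
$$J_{w^k}(\sigma_i)\ge\frac{\delta-\eta}{2K}-\eta\ge\frac{\delta}{4K}.$$
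By isolation, each type has at most $K+1$ members. Hence $m\le K^2(K+1)(2N+1)^\kappa$. Substituting $\delta=m\varepsilon\ge\varepsilon$ gives $m^{\kappa+1}=\mathcal O_K\big((\varepsilon^{-1}\log(1/\varepsilon))^\kappa\big)$, as required.

**Lower bound.** Let $N=\lceil\varepsilon^{-1/(\kappa+1)}\rceil$. Consider the vectors $n\in\{0,\dots,N\}^K$ with $n_1=0$, and keep those for which $\sum_{z\ge3}n_z$ takes its most frequent value. At least $N^\kappa/K$ vectors remain. For each, define $w,q\in\Delta_K$ and a split with two nonzero parts by
$$w_y\propto e^{n_y/N},\qquad q_y\propto e^{-(n_y+1\{y\ge3\}/2)/N},\qquad v^\pm=\frac12\Big(q\pm\frac{(q_1,-q_2,0,\dots,0)}{8N}\Big).$$
Under $w$, classes $1$ and $2$ tie for the maximum at $q$. The gain is therefore $w_1q_1/(8N)\ge1/(8eK^2N)$.

Let $w'$ come from another vector $n'$. Up to a common constant,
$$N\log(w'_yq_y)=n'_y-n_y-1\{y\ge3\}/2.$$
Replacing $q$ by $2v^\pm$ moves the first two of these numbers by less than $1/4$ and leaves the others unchanged. There are two cases.

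- A class $z\ge3$ attains the maximum. It then exceeds classes $1$ and $2$ by at least $1/2$.
- Only classes in $\{1,2\}$ attain the maximum. A tie would force $n'_2=n_2$ and $n'_z\le n_z$ for all $z\ge3$, and hence $n'=n$. So the maximizer is unique, with margin at least $1/2$.

In both cases, one class is optimal at both $v^+$ and $v^-$, so the gain under $w'$ is zero. The family is thus $1/(8eK^2N)$-isolated. The remark after Definition 2, together with $N\le2\varepsilon^{-1/(\kappa+1)}$, gives the bound. $\square$

### A.4 Proof of Theorem 3

We first bound the number of updates by the standard boosting potential (Gopalan et al., 2023; Kim and Perdomo, 2023). For a point $x$ of the third fold, write $(\widehat P_y(x))_y=\mu(x)\eta(x)$ with $\eta(x)\in\Delta_K$. Then $\sum_x\mu(x)=K$. The potential
$$\Psi=\sum_x\mu(x)\|r(x)-\eta(x)\|_2^2$$
is initially at most $K$. An update direction $f(x)=u(g_u(x))-u(b_u(r(x)))$ satisfies
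$$\sum_x\mu(x)\langle\eta(x),f(x)\rangle>\varepsilon_0,\qquad\langle r(x),f(x)\rangle\le0,\qquad\|f(x)\|_2\le1.$$
Since $\Pi$ is nonexpansive, each update decreases $\Psi$ by at least $2\varepsilon_0^2/K-\varepsilon_0^2/K$. There are therefore at most $K^2/\varepsilon_0^2$ updates.

For a fixed classifier, $\widehat V_u$ is an average of independent variables in $[0,1]$, obtained by grouping one sample from each class. Conditionally on the earlier folds, each fold needs to estimate the following values.

- The first fold needs at most $2^d|\mathcal N|$ values.
- The second fold needs at most $|\mathcal N|^{m+1}+|\mathcal N|$ values, where $m=\widetilde{\mathcal O}(1/\varepsilon)$ is the integer in Lemma 2.
- The third fold needs at most $2|\mathcal N|(|\mathcal N|+1)^{K^2/\varepsilon_0^2}$ values, because $r$ is determined by the sequence of updated tasks.

By Hoeffding's inequality and a union bound, the stated sample size makes all these estimates accurate to $\varepsilon_0$ with probability at least $1-\beta$. On this event, every $u\in\mathcal N$ satisfies
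$$V_u(b_u\circ r)\ge V_u(g_u)-3\varepsilon_0\ge V_u(h_u)-6\varepsilon_0\ge\max_{h\in\mathcal H}V_u(h)-8\varepsilon_0.$$
Rounding the test task costs another $2\varepsilon_0$.

To store $r$, record $(s,h_s)$ for each $s\in S$. For each update, record $u$ and the set $T$, if any, that defines $g_u$. The net and the maps $F_{T,u}$ depend only on $\mathcal U$ and $\varepsilon$. The total is
$$\mathcal O\big(|S|(d+\log|\mathcal N|)+K^2\varepsilon^{-2}m\log(2|\mathcal N|)\big)$$
bits, which gives the stated bound by Eq. (2). $\square$

### A.5 Proof of Theorem 4

We use the indexing argument of one-way communication complexity (Kremer et al., 1999). Take the construction of Appendix A.2 with $D=\lfloor2^d/(2m)\rfloor$, and draw $\theta$ uniformly.

For fixed $i$, the functions $\omega\mapsto Kv^{i,\omega(t)}-q^i$ have mean zero and are independent across $t$. They are therefore orthogonal, and each has squared $L^2$ norm at most $K$. Every row of $u_i$ has Euclidean norm at most $1$. Bessel's inequality gives $\sum_t\Gamma_{i,t}(g)^2\le K$. Thus the list
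$$\{t:\Gamma_{i,t}(g)\ge\delta/2\}$$
has at most $4K/\delta^2\le K/(16\varepsilon^2)=:\Lambda$ members. The list is determined by $g$. By Eq. (10), the list obtained on task $u_i$ contains $\theta_i$ with probability at least $2/3$.

Since $m\le1/(8\varepsilon)$, the assumption on $d$ gives $\log_2(D/\Lambda)\ge3d/4$. Let $W$ consist of the stored bits and the shared randomness, and let $Y_i$ be the fresh examples for task $u_i$. Write $\mathrm{MI}$ for mutual information in bits. Fano's inequality for lists gives
$$\mathrm{MI}(\theta_i;W,Y_i)\ge\tfrac23\log_2(D/\Lambda)-1\ge d/2-1.$$

Averaging $P_y^\theta$ within each block gives a distribution that does not depend on $\theta$, and $P_y^\theta$ has density at most $K$ with respect to it. Since $Y_i$ is independent of $W$ given $\theta$, each example contributes at most $\log_2K$ to $\mathrm{MI}(\theta;Y_i\mid W)$. Hence
$$\mathrm{MI}(\theta_i;W)\ge d/2-1-d/8\ge d/4.$$
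The coordinates of $\theta$ are independent, so $B\ge\mathrm{MI}(\theta;W)\ge\sum_i\mathrm{MI}(\theta_i;W)\ge md/4$. $\square$

### A.6 Proof of Corollary 1

Constants may depend on $\bar\pi$ and $\rho$, and we may assume $\varepsilon\le\rho/4$. Run Algorithm 1 for $\mathcal U_2$ on $(P_+,P_{\rm U})$. Write $P(h)$ for $P(h=+1)$. With the required probability, all $\widehat P_+(h)$ and $\widehat P_{\rm U}(h)$ are accurate to $\varepsilon$.

Let $\hat h$ minimize $\widehat P_{\rm U}(h)/\widehat P_+(h)$ subject to $\widehat P_+(h)\ge\rho/2$, and let $\hat\pi$ be the minimum. For each feasible $h$, the empirical ratio is within $\mathcal O(\varepsilon)$ of
$$\pi+(1-\pi)P_-(h)/P_+(h).$$
Since $h_0$ is feasible, we have $|\hat\pi-\pi|=\mathcal O(\varepsilon)$ and $P_-(\hat h)=\mathcal O(\varepsilon)$. Store $\hat h$, together with $\hat\pi$ and $\widehat P_+(\hat h)$ to precision $\varepsilon$.

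At the test time, divide the fraction of samples with $\hat h=+1$ by $\widehat P_+(\hat h)$. By Hoeffding's inequality, the result $\hat\pi'$ is within $\mathcal O(\varepsilon)$ of $\pi'$. Clip the two estimates to $[0,\bar\pi]$ and $[0,1]$. The coefficients in Eq. (1) are bounded and Lipschitz on this domain. Applying Theorem 3 to the estimated task therefore gives excess risk $\mathcal O(\varepsilon)$.

For the lower bound, apply Theorems 2 and 4 with $K=2$, $c'=1/2$ and a constant multiple of $\varepsilon$. The class in Appendix A.5 has at most $2^{d-1}$ members. Adding the classifier that is positive only at the positive anchor supplies $h_0$ and preserves Eq. (10). For large $C$, the test sample is within the allowance of Theorem 4. $\square$

### A.7 Proof of Theorem 5

By Theorem 1, it suffices to compute $I(\varepsilon)$. Identify a task with $\lambda=(w_1,w_2,-w_3)$, so that $1/\sqrt3\le\|\lambda\|_2\le1$. Its gain is
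$$J_\lambda(\sigma)=\min\Big(\sum_j\langle\lambda,v^j\rangle_+,\ \sum_j\langle-\lambda,v^j\rangle_+\Big).\tag{12}$$

**Lower bound.** By Eq. (3), there are $n$ point-line pairs with separation at least $\Delta=n^{-2/3-o(1)}\le1$. After a reflection, at least half of the lines have a non-negative unit normal $(a,b)$. Keep these pairs and translate the square to $[1,2]^2$. For a point $(s,t)$ whose line has normal $(a,b)$, put $c=as+bt$ and
$$w=\frac{(a,b,c)}{a+b+c},\qquad v^\pm=\frac{(s\pm\Delta a,\ t\pm\Delta b,\ 1)}{10}.$$
Since $a+b+c<5$, this split has gain at least $\Delta/50$ for its own task. The two displaced points lie on the same closed side of every other line, so all other gains vanish. Taking $n=\lceil\varepsilon^{-3/5}\rceil$ gives $I(\varepsilon)\ge\varepsilon^{-3/5+o(1)}$.

**Upper bound.** Take a $\delta$-isolated family $(\lambda_i,\sigma_i)_{i=1}^m$. By Eq. (12), two parts of $\sigma_i$ can be scaled down to vectors $v,v'$ with $\langle\lambda_i,v\rangle=-\langle\lambda_i,v'\rangle=\delta/3$. Put
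$$p_i=\frac{v+v'}{\|v+v'\|_1},\qquad e_i=\frac{v-v'}2.$$
Then $\langle\lambda_i,p_i\rangle=0$ and $\langle\lambda_i,e_i\rangle=\delta/3$. Moreover, every task $\lambda$ satisfies
$$J_\lambda(\sigma_i)\ge|\langle\lambda,e_i\rangle|-|\langle\lambda,p_i\rangle|.\tag{13}$$

Call $(i,k)$ *exceptional* if $|\langle\lambda_k,p_i\rangle|\le\delta/60$ and $|\langle\lambda_k,e_i\rangle|\le\delta/30$. We first remove such pairs. Choose an orthonormal basis $(\hat p,f,\nu)$ with $\hat p=p_i/\|p_i\|_2$ and $e_i=b\hat p+af$, where $0<a\le1$ and $|b|\le1$. Measure distance in the projective plane by the sine of the angle. The distance from $\lambda_i$ to $\nu$ is
$$\alpha_i=\frac{\delta}{3a\|\lambda_i\|_2}\in[\delta/3,1].$$
For an exceptional pair, $|\langle\lambda_k,\hat p\rangle|\le\sqrt3\,\delta/60$ and $|\langle\lambda_k,f\rangle|\le(2+\sqrt3)\delta/(60a)$. So $\lambda_k$ is within $\delta/(6a)\le\alpha_i/2$ of $\nu$, and its distance from $\lambda_i$ lies in $[\alpha_i/2,3\alpha_i/2]$.

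Keep the indices whose $\alpha_i$ lies in the most frequent dyadic interval $[\alpha,2\alpha]$. Partition the projective plane into the Voronoi cells of a maximal $\alpha/5$-separated set. The cells have diameter below $\alpha/2$. By a volume bound, they can be colored with a constant number of colors so that distinct cells of one color are more than $3\alpha$ apart. Keep the most frequent color. This leaves $\Omega(m/\log(2/\delta))$ indices and no exceptional pair.

Among these indices, Eq. (13) shows that $|\langle\lambda_k,p_i\rangle|\le\delta/60$ implies $J_{\lambda_k}(\sigma_i)\ge\delta/60$. By isolation, this occurs for at most $15$ indices $i\ne k$ for each $k$. Turán's theorem gives a subset containing at least a $1/31$ fraction of the indices on which it never occurs.

In the plane of $\Delta_3$, the line $\langle\lambda_k,\cdot\rangle=0$ passes through $p_k$ and has distance above $\delta/60$ from every other point of this subset. Rescale the triangle into the unit square and apply Eq. (3). For every $\zeta>0$, we obtain $m\le C_\zeta\delta^{-3/2-\zeta}$. Substituting $\delta=m\varepsilon$ gives $I(\varepsilon)\le\varepsilon^{-3/5-o(1)}$. $\square$
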